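# The limits of Gaussian transitions for sampling from smooth and strongly log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler and Ozaki discretisations of the Langevin diffusion both have Gaussian transitions. We determine how far their guarantees can be improved without giving up this feature. The targets are strongly log-concave densities on $\mathbb R^p$ whose potential has a Lipschitz gradient and a Lipschitz Hessian. The three constants are fixed, the condition number is at least 2, and the precision $\epsilon$ in total variation is below a small constant. We construct a target on which every scheme whose last step is Gaussian with covariance at least $hI$ needs $1/h\gtrsim\min\{\sqrt p/\epsilon,(p/\epsilon)^{2/3}\}$, up to a logarithmic factor, even if the scheme knows the target completely. From a warm start, this many iterations suffice, again up to a logarithm, for the Euler scheme with a Hessian correction of its noise covariance. For the constant-step Ozaki scheme with a warm start and $p\ge2$, the worst-case number of iterations is of exact order $(\sqrt p/\epsilon)\log(1/\epsilon)$. This improves the known rate $p/\epsilon$ and shows that, in the worst case, the Ozaki scheme gains nothing over the Euler scheme.

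## 1. Introduction

Let $\pi\propto e^{-f}$ be a probability density on $\mathbb R^p$. We write $f\in\mathcal F(m,M)$ if $f$ is twice continuously differentiable and satisfies the first condition below, and $f\in\mathcal F(m,M,L)$ if it satisfies both:
$$mI\preceq\nabla^2f(x)\preceq MI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L|x-y|,\qquad \forall x,y\in\mathbb R^p. \tag{1}$$
Here $m,M,L$ are positive and $\kappa=M/m$ is the condition number.

Dalalyan (2017) analysed two algorithms for sampling from $\pi$ with precision $\epsilon$ in total variation. From a warm start and up to logarithms, he showed that $p/\epsilon^2$ iterations suffice for the Langevin Monte Carlo algorithm (LMC). For its Ozaki version (LMCO), which uses the Hessian, $p/\epsilon$ iterations suffice. He also observed that any nonanticipative approximation of the drift with a tractable transition law defines an algorithm of the same kind. In both of his examples the drift is affine on each step, so the transitions are Gaussian.

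This raises two questions. How accurate can a discretisation with Gaussian transitions be? And does the Ozaki scheme make the best use of the Hessian? Both answers involve the step-size
$$h_*(\epsilon)=\frac{\epsilon}{M\sqrt p}\ \vee\ \Big(\frac{\epsilon}{Lp}\Big)^{2/3}. \tag{2}$$

We prove that no scheme ending with Gaussian noise of covariance at least $hI$ can be $\epsilon$-accurate on all of $\mathcal F(m,M,L)$ once $h$ exceeds $h_*(\epsilon)$ by a logarithmic factor. For fixed $m,M,L$, a step-size of order $h_*(\epsilon)$ is admissible for the variance-corrected algorithm
$$\vartheta^{(k+1)}=\vartheta^{(k)}-h\nabla f(\vartheta^{(k)})+\big(2hI-h^2\nabla^2f(\vartheta^{(k)})\big)^{1/2}\xi^{(k+1)}, \tag{3}$$
which we call the LMCV. Here the $\xi^{(k)}$ are independent standard Gaussian vectors. The LMCO uses the same information as the LMCV, but attains only the first term of (2).

**Table 1.** Worst-case numbers of iterations over $\mathcal F(m,M,L)$ from a warm start, with a constant step-size. The constants $m$, $M\ge2m$ and $L$ are fixed, $p\ge2$, $\epsilon$ is small and logarithms are omitted. The first row counts steps per unit of diffusion time.

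| | earlier upper bound | upper bound | lower bound |
|---|---|---|---|
| Gaussian transitions, covariance $\succeq hI$ | | attained by the LMCV | $\sqrt p/\epsilon\wedge(p/\epsilon)^{2/3}$ (Theorem 1) |
| LMCV | | $\sqrt p/\epsilon\wedge(p/\epsilon)^{2/3}$ (Corollary 1) | see the first row |
| LMCO | $p/\epsilon$ | $\sqrt p/\epsilon$ (Corollary 2) | $\sqrt p/\epsilon$ (Corollary 2) |

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear map or multilinear form, and $\|\cdot\|_F$ for the Frobenius norm. The norm of $L^2(\pi)$ is $\|\cdot\|_\pi$; for matrix-valued functions it is built on the Frobenius norm. We set $\pi(u)=\int u\,d\pi$, $H=\nabla^2f$ and $\|\nu\|_{\rm TV}=\sup_A|\nu(A)|$.

The square root of the $\chi^2$ divergence is $\chi(\nu\|\pi)=\|\nu/\pi-1\|_\pi$. A *warm start* is an initial law with $\chi(\nu\|\pi)\le1$. The space $C_b^\infty$ consists of the functions that are bounded together with each of their derivatives. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

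## 2. Background on discretisations with Gaussian transitions

The algorithms we analyse are Markov chains with kernel
$$Q(x,\cdot)=\mathcal N\big(x-A(x)\nabla f(x),\,\Sigma(x)\big),$$
where $A$ and $\Sigma$ are given below. The LMCO′ is the polynomial approximation of the LMCO proposed by Dalalyan (2017).

| | $A$ | $\Sigma$ |
|---|---|---|
| LMC | $hI$ | $2hI$ |
| LMCO | $(I-e^{-hH})H^{-1}$ | $(I-e^{-2hH})H^{-1}$ |
| LMCO′ | $h(I-hH/2)$ | $2h(I-hH/2)^2$ |
| LMCV | $hI$ | $2hI-h^2H$ |

We call a scheme *regular* if $A$ and $\Sigma$ are measurable, symmetric and satisfy
$$0\preceq hI-A\preceq\tfrac12h^2H,\qquad 0\preceq2hI-\Sigma\preceq2h^2MI. \tag{4}$$
The four schemes above are regular when $h\le1/M$. For the LMCO this follows from the inequalities $0\le e^{-z}-1+z\le z^2/2$, valid for $z\ge0$.

The lower bound concerns a much larger class. Suppose that the output of an algorithm is, conditionally on its past, Gaussian with covariance at least $hI$. Then its law has the form $\mu*\mathcal N(0,hI)$ for some probability measure $\mu$.

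This covers every nonanticipative drift that is affine on each step, with coefficients fixed at the start of the step and a linear part of norm at most $M$. Indeed, the conditional covariance is then at least $M^{-1}(1-e^{-2Mh})I$, which exceeds $hI$ when $h\le1/(2M)$. With $h/2$ in place of $h$, it also covers the method of Leimkuhler and Matthews (2013).

## 3. A nonasymptotic lower bound for Gaussian transitions

**Theorem 1.** *There are universal constants $\epsilon_0,C_0>0$ with the following property. For all $p\ge1$, $M\ge2m$, $L>0$ and $0<\epsilon\le\epsilon_0$, there is $f\in\mathcal F(m,M,L)$ such that*
$$\|\mu*\mathcal N(0,hI)-\pi\|_{\rm TV}>\epsilon$$
*for every probability measure $\mu$ and every $h\ge C_0h_*(\epsilon)\log^{3/2}(p/\epsilon)$.*

The measure $\mu$ is chosen after $f$. Thus neither higher derivatives, nor memory, nor a longer run can circumvent the bound. For fixed $m,M,L$, a constant-step scheme in this class must make at least of order
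$$\big\{\sqrt p/\epsilon\wedge(p/\epsilon)^{2/3}\big\}\log^{-3/2}(p/\epsilon)$$
steps per unit of time.

The hard potential is a quadratic plus an oscillation of typical size $\epsilon$, which Gaussian smoothing erases. The difficulty is to keep its derivatives small. A sum of univariate cosines of frequency $h^{-1/2}$ with bounded third derivatives has typical size at most of order $h^{3/2}\sqrt p$. We instead spread the oscillation over $2^p$ frequencies with random coefficients. Cancellations then allow the size $h\sqrt p\wedge h^{3/2}p$, up to logarithms.

## 4. Guarantees matching the lower bound

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Let $f\in\mathcal F(m,M)$ and let $Q$ be a regular scheme with*
$$hM(\sqrt p+\log\kappa)\le c_0. \tag{5}$$

*(a) The kernel $Q$ has an invariant density $\pi_h$, and $\chi(\pi_h\|\pi)\le ChM\sqrt p$.*

*(b) If $\chi(\nu\|\pi)<\infty$ and $mKh\ge1$, then*
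$$\Big\|\frac{\nu Q^K-\pi_h}{\pi}\Big\|_\pi\le Ce^{-mKh/14}\,\Big\|\frac{\nu-\pi_h}{\pi}\Big\|_\pi .$$

*(c) If $Q$ is the LMCV and $f\in\mathcal F(m,M,L)$, then in addition*
$$\chi(\pi_h\|\pi)\le Ch^{3/2}\Lambda_f,\qquad\text{where }\ \Lambda_f=\pi\big(\|\nabla^3f\|_F^3\big)^{1/3}\le Lp .$$

Parts (a) and (b) need no Lipschitz condition on the Hessian, even for schemes that evaluate it.

**Corollary 1.** *Let $f\in\mathcal F(m,M,L)$ and $\epsilon\in(0,1/2)$. For suitable universal $c$ and $C$, the LMCV run from a warm start with*
$$h=c\,\Big\{h_*(\epsilon)\wedge\frac1{M(\sqrt p+\log\kappa)}\Big\},\qquad K\ge\frac{C\log(1/\epsilon)}{mh},$$
*satisfies $2\|\nu Q^K-\pi\|_{\rm TV}\le\chi(\nu Q^K\|\pi)\le\epsilon$.*

*Proof.* Either (a) or (c) gives $\chi(\pi_h\|\pi)\le\epsilon/2$, according to which term of (2) is larger. By (b), the remaining error is at most $\epsilon/2$. ∎

For fixed $m,M,L$, this step-size is of order $h_*(\epsilon)$. Theorem 1 is therefore sharp up to its logarithmic factor. The two regimes meet at $\epsilon=p^{-1/2}$, and the Lipschitz continuity of the Hessian is useful only below this precision.

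**Remark 1.** The warm start can be replaced by a burn-in. By Theorem 2(a), the LMC with step-size $h_0=c/\{M(\sqrt p+\log\kappa)\}$ has a warm invariant law. Start it at the minimiser $x^*$ of $f$. Couple it with a stationary copy, synchronously for $k-1$ steps and maximally at the last step. Since $\pi(|x-x^*|^2)\le p/m$, the two chains differ with probability at most $(1-mh_0)^k\sqrt{p/(mh_0)}$. The extra cost is thus of order $\kappa\sqrt p$, up to logarithms.

## 5. The exact rate of the Ozaki discretisation

The LMCO has no bias on Gaussian targets, so a lower bound needs another example. For $M=1$ we use
$$f(x)=\tfrac38|x|^2+\tfrac{\alpha}{12}\,x_1\sqrt{p+|x|^2}. \tag{6}$$
Its third derivative has norm at most $\alpha/\sqrt p$. However, a move along $x_1$ changes the curvature in all directions at once.

**Theorem 3.** *There is a universal $c_1\in(0,1/2]$ with the following property. Let $p\ge2$, $M\ge2m$ and $\alpha=1\wedge(L\sqrt p/M^{3/2})$. There is $f\in\mathcal F(m,M,L)$ such that, for every $h\le c_1/(M\sqrt p)$, the invariant densities of the LMCO and of the LMCO′ satisfy*
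$$\|\pi_h-\pi\|_{\rm TV}\ge\frac{c\,\alpha\,hM\sqrt p}{\sqrt{\log(e/\alpha)}} .$$

Hence Theorem 2(a) is sharp for these two schemes as soon as $L\ge M^{3/2}/\sqrt p$. For smaller $L$, the lower bound is of order $hLp/\sqrt M$, up to a logarithm. In that range, and for bounded $\kappa$, the factor $hLp$ in Theorem 3 of Dalalyan (2017) is essentially the right one.

**Corollary 2.** *Let $p\ge2$ and $M\ge2m$. Let $K_\epsilon$ be the smallest $K$ for which, with some step-size $h>0$, the $K$-step LMCO has total variation error at most $\epsilon$ for all $f\in\mathcal F(m,M,L)$ and all warm starts. There are $\epsilon_1,c'>0$, depending only on $L/M^{3/2}$, such that for $\epsilon\le\epsilon_1$,*
$$c'\,\frac{\kappa\sqrt p}{\epsilon}\log\frac1\epsilon\ \le\ K_\epsilon\ \le\ C\kappa\Big(\frac{\sqrt p}{\epsilon}+\log\kappa\Big)\log\frac1\epsilon .$$

The upper bound holds for every regular scheme, including the LMC. The advantage of the LMCO at high precision, suggested by comparing the earlier upper bounds, therefore disappears in the worst case.

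## 6. Summary and conclusion

For fixed constants in (1), we have found the largest step-size compatible with Gaussian transitions, up to a logarithm, and a scheme that attains it. We have also found the exact complexity of the LMCO.

The sharpest earlier guarantees for the LMCO that we know of are those of Dalalyan (2017), in total variation, and Dalalyan and Karagulyan (2019), in Wasserstein distance. Both have a discretisation error proportional to $hLp$. For the LMC, the Wasserstein rate $\sqrt p/\epsilon$ was obtained by Li et al. (2022) under a growth condition on third derivatives. Pedrotti and Whalley (2026) proved it on all of $\mathcal F(m,M)$, using a synchronous coupling and a discrete Poisson equation. Our proof also inverts a discrete generator, but it does so in $L^2(\pi)$, which lets us handle a rough, state-dependent covariance.

Several ingredients come from earlier work.

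- Designing a scheme for the invariant law rather than for the trajectory is the approach of Leimkuhler and Matthews (2013) and Abdulle et al. (2014). Hessian-dependent noise appears in the Metropolis proposals of Fathi and Stoltz (2017) and Durmus et al. (2017). Formula (3) is in this tradition; our contribution is its nonasymptotic analysis and its optimality.
- Our reference chain is the proximal sampler (Lee et al., 2021; Chen et al., 2022). Lemma 1 is close in spirit to the Bochner formula along Gaussian convolutions of Klartag and Putterman (2023).
- The perturbation argument imitates the treatment by Cordes (1956) of elliptic equations with measurable coefficients.
- Oscillating perturbations of a Gaussian serve as hard targets for particular algorithms in Chewi et al. (2021) and Chen et al. (2026). The uniform bound in Section 7.2 is of Kahane–Salem–Zygmund type (Kahane, 1985).

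Theorem 1 is not an oracle lower bound. With decreasing step-sizes it constrains only the last step. It says nothing about non-Gaussian transitions, such as Metropolis-adjusted ones or Heun's method, for which Chen et al. (2026) prove the Wasserstein rate $p^{1/3}\epsilon^{-2/3}$. With unrestricted computation, subpolynomially many queries suffice when $\kappa=2$ and $\epsilon=1/10$ (OpenAI, 2026). Finally, our numerical constants are not optimised, so the results give rates rather than practical stopping rules.

## 7. Postponed proofs and some technical results

Rescaling the space by $\sqrt M$ turns $(m,M,L,h)$ into $(1/\kappa,1,L/M^{3/2},hM)$ and preserves all the statements. We assume from now on that $M=1$.

### 7.1. Auxiliary results

We use the following standard facts. In the first two, expectations refer to a density proportional to $e^{-V}$ with $\nabla^2V\succeq\lambda I$, $\lambda>0$.

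**(F1)** $\operatorname{Var}\varphi\le\mathbf E[\nabla\varphi^\top(\nabla^2V)^{-1}\nabla\varphi]\le\lambda^{-1}\mathbf E|\nabla\varphi|^2$ (Brascamp and Lieb, 1976).

**(F2)** $\mathbf Ee^{\varphi-\mathbf E\varphi}\le\mathbf Ee^{|\nabla\varphi|^2/\lambda}$. If $\varphi$ is 1-Lipschitz, then $\mathbf P(\varphi>\mathbf E\varphi+s)\le e^{-\lambda s^2/2}$. Both follow from the logarithmic Sobolev inequality (Bobkov and Götze, 1999, Theorem 2.1; Bakry et al., 2014).

**(F3)** Let $\mathcal Lw=\Delta w-\nabla f^\top\nabla w$. For $u,w\in C_b^\infty$, we have $\pi(\nabla u^\top\nabla w)=-\pi(u\,\mathcal Lw)$ and Bochner's identity (Bakry et al., 2014)
$$\|\mathcal Lw\|_\pi^2=B(w)^2,\qquad\text{where }B(w)^2:=\|\nabla^2w\|_\pi^2+\|H^{1/2}\nabla w\|_\pi^2 .$$

**(F4)** A polynomial of degree at most three in a Gaussian vector, with values in a Euclidean space, has $L^3$ norm at most $C$ times its $L^2$ norm. This is a consequence of Gaussian hypercontractivity.

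Integration by parts also gives $\pi((\partial_1f)^2)\le1$, $\pi(|\nabla f|^2)\le p$ and $\pi(|\nabla f|^4)\le p(p+2)$.

For $t\in(0,1]$, let $X\sim\pi$ and $Y=X+\sqrt t\,\xi$, where $\xi$ is an independent standard Gaussian vector. Given $Y$, the vector $X$ has density
$$\pi_Y(x)\propto\exp\{-f(x)-|x-Y|^2/(2t)\}.$$
Let $X'$ be drawn from $\pi_Y$, independently of $X$ given $Y$. For $t=h$, define
$$Ru(x)=\mathbf E[u(X')\mid X=x],\qquad D(u)=\|u-Ru\|_\pi .$$
We have $R=S^*S$, where $Su(Y)=\mathbf E[u(X)\mid Y]$. Thus $R$ is a positive semidefinite self-adjoint contraction of $L^2(\pi)$ that preserves $\pi$.

**Lemma 1.** *Let $h\le1$, let $u$ be bounded and set $w=R^2u$. Then $w\in C_b^\infty$ and*
$$\|u-w\|_\pi\le2D(u),\qquad hB(w)\le5D(u),\qquad\|u-\pi(u)\|_\pi\le\frac{7D(u)}{mh}.$$

*Proof.* The first inequality follows from $I-R^2=(I+R)(I-R)$.

For bounded $\varphi$ we have $R\varphi(x)=\mathbf E\,S\varphi(x+\sqrt h\xi)$. Hence $R\varphi\in C_b^\infty$ and $\sqrt h\,\nabla R\varphi(x)=\mathbf E[\xi\,S\varphi(x+\sqrt h\xi)]$. Bessel's inequality gives
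$$h\|\nabla R\varphi\|_\pi^2\le\|\varphi\|_\pi^2. \tag{7}$$

Now let $\varphi\in C_b^\infty$ and $v=\nabla S\varphi(Y)=h^{-1}\operatorname{Cov}(\varphi(X),X\mid Y)$. Using (F1) and $(I+hH)^{-1}\preceq I-hH/2$, we get
$$2h|v|^2\le\operatorname{Var}(\varphi(X)\mid Y)+\operatorname{Var}(v^\top X\mid Y)\le h\,\mathbf E\big[|\nabla\varphi(X)|^2+|v|^2-\tfrac h2v^\top H(X)v\,\big|\,Y\big].$$
Therefore $\mathbf E|v|^2+\frac h2\mathbf E|H(X)^{1/2}v|^2\le\|\nabla\varphi\|_\pi^2$.

On the other hand, $\nabla R\varphi(X)=\mathbf E[v\mid X]$ and $\sqrt h\,\nabla^2R\varphi(X)=\mathbf E[v\xi^\top\mid X]$. The Bessel and Jensen inequalities yield
$$\|\nabla R\varphi\|_\pi^2+h\|\nabla^2R\varphi\|_\pi^2\le\mathbf E|v|^2,\qquad\|H^{1/2}\nabla R\varphi\|_\pi^2\le\mathbf E|H(X)^{1/2}v|^2 .$$
Combining these bounds, we obtain
$$\tfrac h2B(R\varphi)^2\le\|\nabla\varphi\|_\pi^2-\|\nabla R\varphi\|_\pi^2 .$$

Apply this to $\varphi=Ru=w+d$, where $d=R(u-Ru)$. By (7) and (F3),
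$$\tfrac h2B(w)^2\le\|\nabla d\|_\pi^2-2\pi(d\,\mathcal Lw)\le D(u)^2/h+2D(u)B(w).$$
Thus $hB(w)\le(2+\sqrt6)D(u)\le5D(u)$.

Finally, (F1) gives $\|w-\pi(w)\|_\pi\le m^{-1/2}\|\nabla w\|_\pi\le B(w)/m$. Together with the first two inequalities and $mh\le1$, this proves the third. ∎

The next lemma compares a Gaussian transition with the move from $X$ to $X'$.

**Lemma 2.** *Let $t\sqrt p$ be at most a small universal constant. Let $P(x,\cdot)=\mathcal N(x-t\nabla f(x)+b(x),\Sigma(x))$, where $|b|\le\sqrt t$ and $0\preceq2tI-\Sigma\preceq2t^2I$. Let $W$ be the density of*
$$\mathcal N\big(Y-t\nabla f(X)+b(X),\ \Sigma(X)-tI\big)$$
*with respect to $\pi_Y$, evaluated at $X'$. Then $Pu(X)=\mathbf E[Wu(X')\mid X]$, and*
$$\mathbf E[(W-1)^4\mid X,Y]^{1/4}\le\big(t\sqrt p+|b(X)|/\sqrt t\big)\,\Xi,$$
*where $\Xi$ is a function of $(X,Y)$ with $\mathbf E[\Xi^4\mid Y]\le C$.*

*Proof.* The identity holds because $Y\sim\mathcal N(X,tI)$ given $X$.

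Let $z$ be the mode of $\pi_Y$, so that $z=Y-t\nabla f(z)$. Put $\zeta=(X-z)/\sqrt t$ and $\zeta'=(X'-z)/\sqrt t$. Given $Y$, both have density proportional to $\exp\{-|\zeta|^2/2-U(\zeta)\}$, where $U$ is convex and $|\nabla U(\zeta)|\le t|\zeta|$. As $U$ is nondecreasing along rays from the origin, $|\zeta|^2$ is stochastically smaller than a $\chi^2_p$ variable. Hence
$$\mathbf E[e^{\lambda|\zeta|^2}\mid Y]\le e^{2\lambda p},\qquad0\le\lambda\le1/4. \tag{8}$$

In these coordinates, the Gaussian law in the statement is $\mathcal N(a,V)$ with
$$|a|\le t|\zeta|+|b(X)|/\sqrt t,\qquad(1-2t)I\preceq V\preceq I .$$
Write $\log W=\varphi(\zeta')$. Then
$$|\nabla\varphi(\zeta')|=|\zeta'+\nabla U(\zeta')-V^{-1}(\zeta'-a)|\le5t|\zeta'|+2|a| .$$

Work conditionally on $(X,Y)$ and set $\delta=t\sqrt p+|a|$. By (F2) and (8),
$$\mathbf Ee^{\lambda(\varphi-\mathbf E\varphi)}\le e^{100\lambda^2\delta^2},\qquad|\lambda|\le1/(15t).$$
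Since $\mathbf Ee^\varphi=1$, the choice $\lambda=1$ and Jensen's inequality give $-100\delta^2\le\mathbf E\varphi\le0$. The choices $\lambda=\pm1/(15\delta)$ give $\|\varphi-\mathbf E\varphi\|_{L^8}\le C\delta$. The choice $\lambda=8$ gives $\|W\|_{L^8}\le e^{800\delta^2}$. As $|W-1|\le|\varphi|(1+W)$, we obtain $\|W-1\|_{L^4}\le C\delta e^{C\delta^2}$.

The claimed inequality follows with $\Xi=C(1+|\zeta|/\sqrt p)e^{Ct^2|\zeta|^2}$. For small $t\sqrt p$ we have $\Xi^4\le Ce^{|\zeta|^2/(4p)}$, and (8) completes the proof. ∎

The last lemma handles the region where the gradient is very large.

**Lemma 3.** *Let $Q$ be regular, $h\le1/4$, $\theta>0$ and $\mathcal E=\{|\nabla f|>\theta/h\}$. Then*
$$\|\mathbf 1_{\mathcal E}\,Qu\|_\pi\le e^{3hp-\theta^2/(8h)}\|u\|_\pi .$$

*Proof.* Let $q$ be the transition density, $g=\nabla f(x)$ and $b=(hI-A)g$. By (1) and (4),
$$q(x,x+d)\sqrt{\pi(x)/\pi(x+d)}\le\{4\pi h(1-h)\}^{-p/2}e^{J},$$
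where
$$J=-\frac{|d+Ag|^2}{4h}+\frac{g^\top d}2+\frac{|d|^2}4=-\frac{(1-h)|d|^2}{4h}+\frac{d^\top b}{2h}-\frac{|Ag|^2}{4h}.$$
Since $|b|\le h^2|g|/2$, we have $d^\top b/(2h)\le|d|^2/4+h^2|g|^2/16$ and $|Ag|\ge7h|g|/8$. Therefore
$$J\le-\frac{(1-2h)|d|^2}{4h}-\frac{h|g|^2}8 .$$
On $\mathcal E$, the function $\sqrt\pi\,|Qu|$ is thus at most $\{(1-h)(1-2h)\}^{-p/2}e^{-\theta^2/(8h)}$ times the convolution of $\sqrt\pi\,|u|$ with a fixed Gaussian density. Young's inequality gives the result. ∎

### 7.2. Proof of the lower bound for Gaussian transitions

*Proof of Theorem 1.* Put $\ell=\log(p/\epsilon)$ and $t=\frac14C_0h_*(\epsilon)\ell^{3/2}$.

If $t>1$, take $f(x)=|x|^2/2$. The set $\{|x_1|\le1\}$ has probability above $0.68$ under $\pi$ and below $0.39$ under $\mu*\mathcal N(0,hI)$, because $h>4$.

We may therefore assume $t\le1$. It suffices to treat $h=t$, since the additional noise can be absorbed into $\mu$. Let $Z$ be a standard Gaussian vector in $\mathbb R^{2^p}$ and define
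$$\phi(x)=\bigotimes_{i=1}^p(\cos x_i,\sin x_i),\qquad G(x)=\langle Z,\phi(x)\rangle .$$
The covariance of $G$ is $\prod_i\cos(x_i-y_i)=\mathbf E\cos(\eta^\top(x-y))$, where $\eta$ is uniform on $\{\pm1\}^p$. In particular, each $G(x)$ is standard normal.

**Step 1: with probability at least $0.99$,**
$$\sup_x\|\nabla^kG(x)\|\le C\sqrt{p\ell},\qquad k=2,3. \tag{9}$$

For unit vectors $v_1,\dots,v_k$, let $F=\partial_{v_1}\cdots\partial_{v_k}G$. Each $F(x)$ is centred Gaussian with variance $\mathbf E\prod_j(\eta^\top v_j)^2\le15$.

Differentiating $F$ in $x_i$ shifts that coordinate by a quarter of a period, so $\|\partial_iF\|_\infty=\|F\|_\infty$. Hence $\|F\|_\infty$ is at most twice the maximum of $|F|$ on a grid with $7p$ points per period in each coordinate.

Similarly, the norm of a $k$-linear form is at most twice its maximum modulus on a $1/6$-net of the sphere, and there is such a net with at most $13^p$ points. A union bound over at most $2(7p)^p13^{3p}$ Gaussian variables proves (9).

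**Step 2: smoothing erases $G$.** Let $s=60\ell/p$, $\tau=\tanh G$ and $\tau_s(x)=\mathbf E_\xi\,\tau(x+\sqrt s\,\xi)$. We claim that with probability at least $0.99$,
$$\|\tau_s\|_\infty\le\epsilon. \tag{10}$$

Suppose first that $s\ge4$. A half-period shift of any coordinate changes the sign of $\tau$, so only odd frequencies occur in each coordinate. Smoothing one coordinate preserves this property and multiplies the supremum norm by at most $2\sum_{k=1,3,\dots}e^{-sk^2/2}\le e^{-s/4}$. Hence $\|\tau_s\|_\infty\le e^{-sp/4}\le\epsilon$.

Suppose now that $s<4$. For fixed $x$, the map $Z\mapsto\tau_s(x)$ is odd and $\|\Gamma\|^{1/2}$-Lipschitz, where $\Gamma$ is the second-moment matrix of $\phi(x+\sqrt s\,\xi)$. Moreover,
$$\|\Gamma\|^2\le\|\Gamma\|_F^2=\big(\mathbf E\cos^2(\sqrt{2s}\,\xi_1)\big)^p=\Big(\frac{1+e^{-4s}}2\Big)^p\le e^{-sp/6}=(\epsilon/p)^{10}.$$
The last inequality uses the convexity of $s\mapsto\log(1+e^{-4s})$ on $[0,4]$. By (F2),
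$$\mathbf P\big(|\tau_s(x)|>\epsilon/2\big)\le2\exp\{-p^5/(8\epsilon^3)\}.$$
The function $\tau_s$ is periodic and Lipschitz with constant $s^{-1/2}\le\sqrt p$. A union bound over a grid of mesh at most $\epsilon/p$, with at most $(7p/\epsilon)^p$ points, proves (10) when $\epsilon_0$ is small.

**Step 3: the target.** Set $r=\sqrt{t/s}$, $\sigma=7000\epsilon\le1$, $\gamma=\mathcal N(0,\frac43I)$ and $G_r(x)=G(x/r)$.

By Fubini's theorem, $\mathbf E\,\gamma(G_r\ge1)>0.158$ and $\mathbf E\,\gamma(e^{\sigma G_r})\le e^{1/2}$. Hence $\gamma(G_r\ge1)\ge0.1$ with probability at least $0.06$, and $\gamma(e^{\sigma G_r})\le170$ with probability at least $0.99$. Fix a value of $Z$ for which these two inequalities, (9) and (10) all hold. Define
$$f(x)=\tfrac38|x|^2-\sigma G_r(x).$$
By (9),
$$\sigma\|\nabla^2G_r\|\le\frac{C\epsilon\,\ell^{3/2}}{t\sqrt p},\qquad\sigma\|\nabla^3G_r\|\le\frac{C\epsilon\,\ell^2}{t^{3/2}p}.$$
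For large $C_0$, these bounds are at most $1/4$ and $L$ respectively. Thus $f\in\mathcal F(1/2,1,L)\subset\mathcal F(m,1,L)$.

**Step 4: the test.** By (10), the mean of $\tanh G_r$ under any law $\mu*\mathcal N(0,tI)$ lies in $[-\epsilon,\epsilon]$. This applies to $\gamma$, since $t\le1$. The function $y\mapsto(e^{\sigma y}-1)\tanh y$ is nonnegative, and it is at least $0.76\sigma$ for $y\ge1$. Hence
$$\pi(\tanh G_r)=\frac{\gamma(e^{\sigma G_r}\tanh G_r)}{\gamma(e^{\sigma G_r})}\ge\frac{0.076\,\sigma-\epsilon}{170}>3\epsilon .$$
The two means differ by more than $2\epsilon$, and $|\tanh|\le1$. The total variation distance therefore exceeds $\epsilon$. ∎

**Remark 2.** Step 1 works for any fixed order $k$, with a constant depending on $k$. If $\epsilon\ge p^{-1/2}$, then $r\ge1$ for large $C_0$. Each derivative of $f$ of order $k\ge2$ is then bounded by a constant depending only on $k$. In this regime, dimension-free bounds of this kind on finitely many further derivatives do not remove the barrier $\sqrt p/\epsilon$.

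### 7.3. Proofs of results concerning regular schemes

**Proposition 1.** *Under the assumptions of Theorem 2, every $u\in L^2(\pi)$ satisfies*
$$\|(Q-R)u\|_\pi\le\tfrac1{14}D(u),\qquad|\pi(Qu-u)|\le Ch\sqrt p\,D(u). \tag{11}$$

*Proof.* It suffices to consider bounded $u$. The first inequality then shows, by monotone convergence, that $Q$ is bounded on $L^2(\pi)$, and both inequalities extend by density.

*Truncation.* Take $\theta=1/140$ in Lemma 3. Let $P$ be the regular kernel that equals $Q$ outside $\mathcal E$ and the LMC kernel on $\mathcal E$. The operator $Q-P=\mathbf 1_{\mathcal E}(Q-P)$ vanishes on constants. Lemmas 1 and 3 give
$$\|(Q-P)u\|_\pi\le\frac{14}{mh}\,e^{3hp-\theta^2/(8h)}D(u)\le hD(u). \tag{12}$$
The last step holds for small $c_0$, because (5) implies $h\le c_0$ and $3hp+\log(1/m)\le(3c_0^2+c_0)/h$.

*The likelihood ratio.* The kernel $P$ has the form required in Lemma 2, with $t=h$ and $b=\mathbf 1_{\mathcal E^c}(hI-A)\nabla f$. By (4), every vector $v$ satisfies
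$$|v^\top b|\le\tfrac12h^2\,\big(|\nabla f|\wedge\theta/h\big)\,|H^{1/2}v| . \tag{13}$$
In particular, $|b|\le h\wedge h^2|\nabla f|$. Put $\omega^2=\mathbf E[(W-1)^2\mid X,Y]$. Lemma 2 and the bound on $\pi(|\nabla f|^4)$ yield
$$\mathbf E[\omega^2\mid Y]\le C(h^2p+h),\qquad\mathbf E\omega^2\le Ch^2p. \tag{14}$$

*Local linearisation.* Let $w=R^2u$ and $v=\mathbf E[\nabla w(X)\mid Y]$. Define
$$\bar w(x)=\mathbf E[w(X)\mid Y]+v^\top(x-\mathbf E[X\mid Y]),\qquad e_Y^2=\mathbf E[(u-\bar w)^2(X)\mid Y].$$
Two applications of (F1) to $\pi_Y$ give
$$\mathbf E(w-\bar w)^2(X)\le h\,\mathbf E|\nabla w(X)-v|^2\le h^2\|\nabla^2w\|_\pi^2 .$$
In view of Lemma 1, it follows that
$$(\mathbf Ee_Y^2)^{1/2}\le7D(u),\qquad(\mathbf E|H(X)^{1/2}v|^2)^{1/2}\le2B(w)\le10D(u)/h. \tag{15}$$

*Decomposition.* Integration by parts gives $\mathbf E[X\mid Y]=Y-h\mathbf E[\nabla f(X)\mid Y]$. Splitting $u$ into $\bar w$ and $u-\bar w$, we obtain $(P-R)u(X)=\mathbf E[T_1+T_2+T_3\mid X]$, where
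$$T_1=h\,v^\top\big(\mathbf E[\nabla f(X)\mid Y]-\nabla f(X)\big),\qquad T_2=v^\top b(X),$$
$$T_3=\mathbf E[(W-1)(u-\bar w)(X')\mid X,Y].$$
By (F1), $\mathbf ET_1^2\le h^3\mathbf E|H(X)v|^2$. By the Cauchy–Schwarz inequality, $|T_3|\le\omega e_Y$. Using (13)–(15), we get
$$\|T_1\|_{L^2}\le10\sqrt h\,D(u),\qquad\|T_2\|_{L^2}\le\tfrac1{28}D(u),\qquad\|T_3\|_{L^2}\le C(h\sqrt p+\sqrt h)D(u).$$
Together with (12), this proves the first inequality in (11) for small $c_0$.

For the second inequality, recall that $\pi(Ru)=\pi(u)$ and note that $\mathbf ET_1=0$. Moreover, (13)–(15) give $\mathbf E|T_2|\le5h\sqrt p\,D(u)$ and $\mathbf E|T_3|\le Ch\sqrt p\,D(u)$. It remains to add (12). ∎

For the LMCV, an exact identity improves the second estimate.

**Proposition 2.** *If $Q$ is the LMCV, $f\in\mathcal F(m,1,L)$ and (5) holds, then every $u\in L^2(\pi)$ satisfies*
$$|\pi(Qu-u)|\le Ch^{3/2}\Lambda_f\,D(u).$$

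*Proof.* The tensor $\nabla^3f$ exists almost everywhere, and $\|\nabla^3f\|_F^2=\sum_i\|\partial_iH\|_F^2\le p^2L^2$.

Let $Q_t$ be the LMCV kernel with step-size $t\le h$, and let $\varphi\in C_b^\infty$. We differentiate a Gaussian expectation with respect to its mean $x-t\nabla f(x)$ and its covariance $\Sigma_t=2tI-t^2H(x)$. This gives, almost everywhere,
$$\partial_tQ_t\varphi=-\nabla f^\top Q_t\nabla\varphi+\langle I-tH,\,Q_t\nabla^2\varphi\rangle,$$
$$\operatorname{div}(Q_t\nabla\varphi)=\langle I-tH,\,Q_t\nabla^2\varphi\rangle-\tfrac{t^2}2\langle\nabla^3f,\,Q_t\nabla^3\varphi\rangle .$$
The field $Q_t\nabla\varphi$ is bounded and Lipschitz, so $\pi(\operatorname{div}Q_t\nabla\varphi)=\pi(\nabla f^\top Q_t\nabla\varphi)$. Therefore
$$\pi(Q\varphi-\varphi)=\int_0^h\frac{t^2}2\,\pi\big(\langle\nabla^3f,\,Q_t\nabla^3\varphi\rangle\big)\,dt. \tag{16}$$

Let $X_t=X-t\nabla f(X)+\Sigma_t(X)^{1/2}\xi$. Integrating by parts in $\xi$, once or three times, we get
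$$\pi\big(\langle\nabla^3f,\,Q_t\nabla^3\varphi\rangle\big)=\mathbf E\langle P_1,\nabla^2\varphi(X_t)\rangle=\mathbf E[P_3\,\varphi(X_t)].$$
Here $P_1=\sum_i(\Sigma_t^{-1/2}\xi)_i\,\partial_iH(X)$. The variable $P_3$ is the contraction of $(\Sigma_t^{-1/2})^{\otimes3}\nabla^3f(X)$ with the third Hermite tensor of $\xi$. Since $\Sigma_t\succeq tI$,
$$\mathbf E[\|P_1\|_F^2\mid X]\le t^{-1}\|\nabla^3f(X)\|_F^2,\qquad\mathbf E[P_3^2\mid X]\le6t^{-3}\|\nabla^3f(X)\|_F^2 .$$
By (F4), $\|P_k\|_{L^3}\le Ct^{-k/2}\Lambda_f$ for $k=1,3$.

Lemma 2 with $b=0$ gives $\mathbf EW^4\le C$. For any $F\in L^2(\pi)$, Hölder's inequality then yields
$$\mathbf E|F(X_t)|^{3/2}=\mathbf E\big[W|F(X')|^{3/2}\big]\le C\|F\|_\pi^{3/2}.$$
Applying Hölder's inequality with exponents $3$ and $3/2$ in (16), we arrive at
$$|\pi(Q\varphi-\varphi)|\le Ch^{3/2}\Lambda_f\,\big(\|\varphi\|_\pi\wedge h\|\nabla^2\varphi\|_\pi\big).$$
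For $u\in C_b^\infty$, apply this to $u-R^2u$ and to $R^2u$, and use Lemma 1. The general case follows by density. ∎

*Proof of Theorem 2.* Work on the space $L_0^2$ of complex-valued functions in $L^2(\pi)$ with mean zero, and set $\bar Qu=Qu-\pi(Qu)$. By Lemma 1, the spectrum of $R$ on this space lies in $[0,1-g_0]$, where $g_0=mh/7$.

Let $z_0=1-g_0/2$, and let $\mathcal T$ be the open triangle with vertices $z_0$ and $z_0(-1\pm i)/2$. For $\lambda\in[0,1-g_0]$ and $z\notin\mathcal T$,
$$|z-\lambda|\ge\frac{z_0-\lambda}{\sqrt{10}}\wedge\frac{z_0}2\ge\frac{1-\lambda}7 .$$
The spectral theorem gives $\|(I-R)(z-R)^{-1}\|\le7$ and $\|(z-R)^{-1}\|\le7/g_0$. By (11), $\|(\bar Q-R)(z-R)^{-1}\|\le1/2$. A Neumann series then shows that $z-\bar Q$ is invertible for all $z\notin\mathcal T$, with an inverse of norm at most $14/g_0$.

On the slanted sides of $\mathcal T$, parametrised affinely by $s\in[0,1]$ from $z_0$, we have $|z|\le z_0(1-s/4)$. On the vertical side, $|z|\le z_0/\sqrt2$. For $mKh\ge1$, Cauchy's formula yields
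$$\|\bar Q^K\|\le\frac C{g_0}\oint_{\partial\mathcal T}|z|^K|dz|\le\frac{Cz_0^K}{g_0K}\le Ce^{-mKh/14}. \tag{17}$$

If $\nu=(1+\rho)\pi$, then $\nu Q=(1+\bar Q^*\rho+\rho_1)\pi$, where $\rho_1\in L_0^2$ represents the functional $u\mapsto\pi(Qu-u)$. By (17), the iterates of this affine map converge to its unique fixed point $\rho_h$. Thus $\pi_h=(1+\rho_h)\pi$ is an invariant probability density, and (17) proves (b).

Finally, suppose that $|\pi(Qu-u)|\le\delta D(u)$ for all $u$. For $u\in L_0^2$, the fixed-point equation and (11) give
$$\big|\pi\big(\rho_h\,(I-\bar Q)u\big)\big|=|\pi(Qu-u)|\le\delta D(u)\le\tfrac{14}{13}\,\delta\,\|(I-\bar Q)u\|_\pi .$$
Since $I-\bar Q$ is onto, $\chi(\pi_h\|\pi)=\|\rho_h\|_\pi\le14\delta/13$. Propositions 1 and 2 now give (a) and (c). ∎

### 7.4. Proofs of results concerning the LMCO

*Proof of Theorem 3.* Take $f$ as in (6), and write $a=\alpha/12$ and $\varrho(x)=\sqrt{p+|x|^2}$.

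*Smoothness.* The identity $\varrho\nabla^2\varrho+\nabla\varrho\nabla\varrho^\top=I$, its derivative and the bound $|\nabla\varrho|\le1$ give $\|\nabla^2\varrho\|\le1/\varrho$ and $\|\nabla^3\varrho\|\le3/\varrho^2$. Hence $\|\nabla^2(x_1\varrho)\|\le3$ and $\|\nabla^3f\|\le6a/\sqrt p\le L$. It follows that $f\in\mathcal F(1/2,1,L)$. For small $c_1$, Theorem 2 applies with $m=1/2$.

*The mean of $\partial_1\Delta f$.* We have $\Delta(x_1\varrho)=(p+1)x_1/\varrho+px_1/\varrho^3$, so
$$\partial_1\Delta f=a\Big\{\frac{(p+1)(\varrho^2-x_1^2)+p}{\varrho^3}-\frac{3px_1^2}{\varrho^5}\Big\}\ge\frac{ap(p-1)}{\varrho^3}.$$
Moreover, $p=\pi(x^\top\nabla f)\ge\frac34\pi(|x|^2)-\frac16\pi(\varrho^2)$, which gives $\pi(\varrho^2)\le3p$. By Jensen's inequality and $p\ge2$,
$$\pi(\partial_1\Delta f)\ge a\sqrt p/11 .$$

*A test function.* Let $\psi=h^{-1}(A\nabla f)_1$. The density $\pi_h$ has a finite first moment and is invariant, so $\pi_h(\psi)=0$. On the other hand, integration by parts gives $\pi(\psi)=h^{-1}\sum_i\pi(\partial_iA_{1i})$.

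For the LMCO, $A=\int_0^he^{-sH}ds$ and $\partial_ie^{-sH}=-\int_0^se^{-yH}(\partial_iH)e^{-(s-y)H}dy$. Consequently,
$$\big\|\partial_iA+\tfrac{h^2}2\partial_iH\big\|\le\tfrac{h^3}3\|\partial_iH\|\le2ah^3/\sqrt p .$$
For the LMCO′ the left-hand side is zero. Since $\sum_i\partial_iH_{1i}=\partial_1\Delta f$, in both cases
$$|\pi(\psi)-\pi_h(\psi)|\ge ah\sqrt p\,\big(\tfrac1{22}-2h\big)\ge ah\sqrt p/30 .$$

*From means to total variation.* We have $|\psi|\le|\partial_1f|+h|\nabla f|$. The right-hand side is 2-Lipschitz and has mean at most 2 under $\pi$. By (F2), $\|\psi\mathbf 1_{|\psi|>s}\|_\pi\le Ce^{-cs^2}$ for all $s>0$. Splitting $\psi$ at level $s$ and using Theorem 2(a) on the tail, we get
$$ah\sqrt p/30\le2s\,\|\pi_h-\pi\|_{\rm TV}+Ce^{-cs^2}h\sqrt p .$$
Taking for $s$ a large multiple of $\sqrt{\log(e/\alpha)}$ completes the proof. ∎

*Proof of Corollary 2.* The upper bound follows from Theorem 2(a) and (b) with $h=c/(\sqrt p/\epsilon+\log\kappa)$.

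For the lower bound, suppose that $(K,h)$ achieves precision $\epsilon\le\epsilon_1$. Constants may now depend on $L$.

*The time horizon.* Take $f(x)=m|x|^2/2$, and let $\nu$ be $\pi$ shifted by a vector of length $1/(2\sqrt m)$. This start is warm. The law $\nu Q^K$ is $\pi$ shifted by $e^{-mKh}$ times the same vector. Hence $\epsilon\ge ce^{-mKh}$ and, for small $\epsilon_1$,
$$mKh\ge\tfrac12\log(1/\epsilon)\ge1. \tag{18}$$

*Lower-dimensional examples.* A potential on $\mathbb R^q$ with $q\le p$ extends to $\mathbb R^p$ by adding $\frac12\sum_{i>q}x_i^2$. The first $q$ coordinates of the LMCO then form the LMCO of the original potential. Lower bounds in dimension $q$ therefore remain valid in dimension $p$.

*Large steps.* If $h>c_1/2$, then $\Sigma\succeq(1-e^{-2h})I\succeq(c_1/2)I$. For small $\epsilon_1$, Theorem 1 in dimension one gives an error larger than $\epsilon_1$. Thus $h\le c_1/2$.

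*Small steps.* Let $q=p\wedge\lfloor c_1^2/h^2\rfloor\ge2$, so that $(h\sqrt p)\wedge(c_1/2)\le h\sqrt q\le c_1$. Use the target (6) in dimension $q$, with the start $\nu=\pi$. Theorem 3, together with Theorem 2 applied with $m=1/2$, gives
$$\epsilon\ge\|\pi_h-\pi\|_{\rm TV}-\|\pi Q^K-\pi_h\|_{\rm TV}\ge\big(c-Ce^{-Kh/28}\big)\,h\sqrt q .$$
By (18), the bracket is at least $c/2$ for small $\epsilon_1$. Then $h\sqrt q\le C\epsilon<c_1/2$, which forces $h\le C\epsilon/\sqrt p$. Inserting this in (18) gives the lower bound on $K$. ∎
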